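# The excess of caution of tree-based credal classifiers under non-ignorable missing data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tree-augmented naive credal classifier (TANC) of Zaffalon and Fagiuoli ignores the missing values of the learning set. If nothing is known about why they are missing, one class should be preferred to another only when it wins under every completion of the data. This paper determines how closely an efficient classifier can follow that rule. We assume a given tree on $n$ attributes, an observed class, and missing values that can raise each count of the model by at most a fraction $\delta\le1$. The *excess* of a sound dominance test is the margin, in log-odds, that it needs in the worst case to recognize dominance. The original TANC with a safety margin has excess $O(n\delta)$, and this order is optimal among tests based on contingency tables of fixed dimension. For complete instances we reach $n\delta^2$ with linearly many arithmetic operations, and prove this order optimal in polynomial time unless P = NP. Under the same assumption, the optimal order for incomplete instances is $n\delta^{3/2}$, if attributes have at most $M$ values for a fixed $M\ge3$ and all counts are at least $s/\delta$, where $s$ is the prior strength. With unbounded $M$ and $\delta=n^{-\beta}$, $0<\beta<1$, even excess $n^{1-\varepsilon}\delta$ is NP-hard to achieve for incomplete instances.

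**Keywords:** Credal classification, tree-augmented naive credal classifier, imprecise Dirichlet model, non-ignorable missing data, hardness of approximation.

## 1. Introduction

A credal classifier returns a set of classes when the data do not justify a single one. Small samples are one reason for this, and missing values are another. When the process that hides values is unknown, a principled approach is to consider all the completions of the learning set and keep only the conclusions on which they agree. This can be done efficiently for naive Bayes models [12, 14, 5, 1].

Zaffalon and Fagiuoli [15] introduced the *tree-augmented naive credal classifier* (TANC), in which the dependencies between attributes form a tree. They gave a linear-time classification procedure, observed that the classifier can be overly cautious, and proposed its extension to non-ignorable missing data as future work. The closest later work is by Corani and de Campos [4], who treat incomplete learning sets conservatively, without exponential cost, under a different prior model. We know of no previous result on how much caution an efficient method must add to that required by the data.

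This paper answers that question. We measure the added caution by the *excess* of a dominance test (Section 2.3), as a function of the number $n$ of attributes and of the relative amount $\delta$ of missing data (Section 2.2). Section 3 gives three tests, and Section 4 gives the corresponding lower bounds. Table I summarizes the results.

*Table I.* Worst-case excess. The first lower bound is unconditional. The others concern polynomial-time tests and assume P ≠ NP.

| Setting | Achieved | Lower bound |
|---|---|---|
| Tests that read only tables on $k$ attributes, $k\ge2$ fixed | $4n\delta$ | $\Omega(n\delta)$ |
| Complete instances | $n\delta^2$ | $\Omega(n\delta^2)$ |
| Incomplete instances, at most $M$ values ($M\ge3$ fixed), counts at least $s/\delta$ | $64n\delta^{3/2}$ | $\Omega(n\delta^{3/2})$ |
| Incomplete instances, any number of values, $\delta=n^{-\beta}$ with $0<\beta<1$ | $4n\delta$ | $n^{1-\varepsilon}\delta$ |

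The value $4n\delta$ is achieved by the procedure of [15] with a safety margin. So that procedure can be improved by a factor of order $\delta$ in the second row and $\sqrt\delta$ in the third, and hardly at all in the fourth.

Some of our tools come from earlier work. Hutter [9] uses first-order expansions with a bounded remainder to approximate imprecise estimates. The rounding of messages comes from approximation schemes for Bayesian and credal networks [6, 10]. The last of our reductions uses a hidden node that selects a constraint, and many copies of it, as de Campos [6] does following Park and Darwiche [11].

## 2. Methods

### 2.1. Credal TANs

The attributes $A_1,\dots,A_n$ have between $2$ and $M$ values each, and are the nodes of a given rooted tree. A *cell* of the table of $A_i$ is a triple $(c,x,y)$, where $c$ is a class, $x$ is a value of the parent attribute (void for the root) and $y$ is a value of $A_i$. The cells sharing $c$ and $x$ form a *row*.

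A complete sample $D$ gives cell counts $\#_i(c,x,y)$, row totals $\#_i(c,x)$ and class counts $N_c$. Fix a rational $s>0$. The imprecise Dirichlet model (IDM [13]) assigns to each row the mass functions

$$P(y|c,x)=\frac{\#_i(c,x,y)+s\omega_y}{\#_i(c,x)+s},\qquad \omega_y\ge0,\quad\sum_y\omega_y=1, \tag{1}$$

and the vectors $\omega$ of different rows are chosen separately.

An *instance* $\boldsymbol e$ assigns values to some attributes, and is *complete* if it assigns all of them. As in [15], the other attributes are marginalized out. Let

$$L_D(c)=N_c\,\underline P(\boldsymbol e|c),\qquad U_D(c)=(N_c+s)\,\overline P(\boldsymbol e|c),$$

where the lower and upper probabilities are taken over (1). The TANC lets $c'$ dominate $c''$ when $L_D(c')>U_D(c'')$, and computes both sides in time $O(nM^2)$ [15, Sects. 3.2–3.3].

### 2.2. Incomplete samples

The learning set is an explicit list of $N$ units. Their classes are observed, while their attribute values may be missing. A *completion* fills in each missing value arbitrarily.

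The *sure count* of a cell is the number of units in which its values are observed. Its *possible count* is the number of units that do not contradict them. For $0<\delta\le1$, the sample is *$\delta$-incomplete* if each possible count is at most $1+\delta$ times the sure count. We denote the least sure count by $b$.

### 2.3. Excess of caution

Let $L(c)=\min_DL_D(c)$ and $U(c)=\max_DU_D(c)$, where $D$ ranges over the completions. Units of different classes are completed independently. Hence $c'$ dominates $c''$ under every completion exactly when $L(c')>U(c'')$. The ratio $L(c')/U(c'')$ is the least posterior odds of $c'$ against $c''$.

A dominance test is *sound* if it declares dominance only when $L(c')>U(c'')$. It has *excess at most $\eta$* if it declares dominance whenever

$$L(c')>e^{\eta}\,U(c'').$$

A classifier based on a sound test never discards a class that should be kept. The excess bounds the evidence against a class that it keeps needlessly. All logarithms below are natural.

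## 3. Credal TANs from incomplete samples

In this section the sample is $\delta$-incomplete, and $\delta$ is a given rational number.

### 3.1. Classification with a margin

Let $L_0$ and $U_0$ be computed from the sure counts. These are the quantities used in [15], where each estimate discards the units that are incomplete for it.

PROPOSITION 1. *The test $L_0(c')>(1+\delta)^{2n}U_0(c'')$ is sound and has excess at most $4n\delta$.*

*Proof.* Fix $\omega$ in (1). Passing from the sure counts to a completion multiplies the numerator and the denominator by factors in $[1,1+\delta]$. So $L$ and $U$ are within a factor $(1+\delta)^n$ of $L_0$ and $U_0$, respectively. Both claims follow. ∎

### 3.2. Complete instances

THEOREM 1. *For complete instances there is a sound test with excess at most $n\delta^2$ that takes $O(nN)$ arithmetic operations.*

*Proof.* Let $(c,x_i,y_i)$ be the cells selected by $\boldsymbol e$. If one of them has sure count zero, then $L_D(c)=0$ for all $D$. Otherwise

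$$\log L_D(c)=\log N_c+\sum_i\log\#_i(c,x_i,y_i)-\sum_i\log\big(\#_i(c,x_i)+s\big).$$

Each argument in the two sums ranges in an interval $[z,(1+\delta)z]$ with $z>0$. On this interval, the tangent at the midpoint exceeds the logarithm by at most $\delta^2/8$. Replacing the logarithms by their tangents gives an affine function of the counts that differs from $\log L_D(c)$ by at most $n\delta^2/8$.

Up to a constant, this function is a sum over the units, so it can be minimized one unit at a time. The term of a unit is a sum of rational weights along the tree, which depend only on whether each attribute agrees with $\boldsymbol e$. Dynamic programming minimizes it in $O(n)$ operations. The resulting completion $D'$ satisfies

$$L(c')\le L_{D'}(c')\le e^{n\delta^2/4}L(c').$$

For $U_D$ the numerators are increased by $s$. Maximizing in the same way gives $D''$ with

$$U_{D''}(c'')\le U(c'')\le e^{n\delta^2/4}U_{D''}(c'').$$

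Declare dominance when $L_{D'}(c')>(1+\delta^2)^nU_{D''}(c'')$. The claims follow from $e^{\delta^2/2}\le1+\delta^2\le e^{\delta^2}$. ∎

### 3.3. Incomplete instances

With an incomplete instance a single linearization no longer suffices, because many small changes can together alter the posterior of an unobserved attribute.

We therefore divide the tree into pieces of fewer than $t$ nodes. We fix $O(n/t)$ of the connecting tables at their sure counts, which costs $O(n\delta/t)$. We linearize inside each piece, which costs $O(nt\delta^2)$ in total. The remaining problem is solved by propagating sets of rounded messages. The two costs balance at $t\approx\delta^{-1/2}$, and Appendix A proves the following result.

THEOREM 2. *If $b\ge s/\delta$, there is a sound test for arbitrary instances with excess at most $64n\delta^{3/2}$ that takes time $(nN)^{O(M)}$.*

## 4. Lower bounds

### 4.1. Methodology

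We first turn a dominance test into an estimator. Take a $\delta$-incomplete sample of $N_0$ units of one class, with positive sure counts, and repeat each unit $R$ times. For a completion $D$ of the repeated sample, let $P_D$ be the tree model whose conditional probabilities are the relative frequencies. Put $W_D=RN_0P_D(\boldsymbol e)$, and let $W_{\min}$ and $W_{\max}$ be its extremes over $D$.

PROPOSITION 2. *Let $\boldsymbol e$ assign $\nu\ge4$ attributes, and let $0<\gamma\le1$ and $R\ge4(n+1)s/\gamma$. A sound test with excess at most $\eta$ yields estimates of $\log W_{\min}$ and $\log W_{\max}$ with error at most $\eta+\gamma$. The reduction takes time polynomial in $n$, $N_0$, $R$ and $1/\gamma$. It calls the test only on two-class $\delta$-incomplete samples with $b\ge R$, on the same tree and instance.*

*Proof.* Note that $M\le N_0$ and $RN_0^{-\nu}\le W_D\le RN_0$. Let $j_0=\lceil2\nu/\gamma\rceil$ and $T=(j_0N_0)^2$.

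For $j_0\le j\le T-M$ we add a reference class, with $R$ complete units for each pair $(u,v)\in\{1,\dots,T\}^2$. Attributes at even depth are functions of $u$, and the others are functions of $v$. Each attribute takes a designated value exactly when its index is at most $j$, and takes each other value at least once. The designated value is the one in $\boldsymbol e$, if there is one.

Adjacent attributes are independent in this class, so its value of $W$ is $w_j=RT^2(j/T)^\nu$. The choice of $j_0$ and $T$ gives

$$w_{j_0}\le RN_0^{-\nu},\qquad w_{T-M}\ge RT^2/2\ge RN_0,\qquad w_{j+1}\le e^{\gamma/2}w_j.$$

All counts are at least $R$. So $s$ alters each class count and each conditional probability by a factor at most $1+s/R$. The least odds of the given class against the reference class are therefore within a factor $e^{\gamma/2}$ of $W_{\min}/w_j$.

Let $j$ be the largest index for which the test declares the given class dominant, or $j_0$ if there is none. Then $w_j\le e^{\gamma/2}W_{\min}$. If $j=T-M$, then $W_{\min}\le w_j$. Otherwise the test does not declare dominance at $j+1$, so

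$$W_{\min}\le e^{\eta+\gamma/2}w_{j+1}\le e^{\eta+\gamma}w_j.$$

The estimate is $\log w_j$. For $W_{\max}$, take the smallest $j$ for which the reference class is declared dominant, or $T-M$ if there is none, and argue symmetrically. ∎

We use two published hardness results.

- **(F1)** There is $\gamma_0>0$ such that it is NP-hard to estimate the independence number $\alpha(G)$ of a cubic graph with $m$ vertices within $\gamma_0m$. This follows from the constant-factor gap in [2] and from $\alpha(G)\ge m/4$.
- **(F2)** It is NP-hard to compute the size of a maximum cut of an unweighted graph [7].

### 4.2. Results

A test has *order $k$* if it depends on the sample only through the contingency tables of the class with at most $k$ attributes, "missing" being counted as a value. The test of Proposition 1 has order 2. So does any test that works from the sure and possible counts of the cells.

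THEOREM 3. *Let $k\ge2$ and $0<\delta\le1$. For infinitely many $n$, every sound test of order $k$ has excess at least $n\delta/(144(k+2)^4)$ on $\delta$-incomplete samples. This holds for binary attributes and complete instances, whatever the running time.*

THEOREM 4. *There is an absolute constant $\kappa>0$ with the following property. Let $\delta$ be a rational constant in $(0,1]$, or let $\delta=n^{-\beta}$ for a fixed rational $\beta\in(0,1)$. Consider two-class $\delta$-incomplete samples with $b\ge s/\delta$. Unless P = NP, no sound polynomial-time test achieves any of the following for all large $n$:*

*(a) excess at most $\kappa n\delta^2$ on complete instances with binary attributes;*

*(b) excess at most $\kappa n\delta^{3/2}$ on incomplete instances with at most three values per attribute;*

*(c) excess at most $n^{1-\varepsilon}\delta$ on incomplete instances with any number of values, where $\varepsilon>0$ is fixed and $\delta=n^{-\beta}$.*

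The proofs are in Appendix B.

### 4.3. Discussion

The results locate the amount of missing data at which efficient classification stops being asymptotically exact. Let $\delta=n^{-\beta}$ and assume P ≠ NP. For complete instances, the excess can tend to zero if and only if $\beta>1/2$. In the setting of the third row of Table I, the condition is $\beta>2/3$. With incomplete instances and unrestricted attributes, it can do so for $\beta>1$ and cannot for $\beta<1$.

The lower bounds are not an effect of small counts, since $R$ can be any sufficiently large polynomial. Nor are they caused by the separate specification of the rows. The proof of Proposition 2 uses only that the prior adds at most $s$ to each count and row total. It therefore applies also to the global and extreme versions of the IDM considered in [4], with $L(c')/U(c'')$ read as the least odds over priors and completions.

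## 5. Conclusions

We have measured the caution that must be added to extend TANCs efficiently to non-ignorable missing data. Unless P = NP, its order is $n\delta^2$ for complete instances, and $n\delta^{3/2}$ for incomplete instances when $M\ge3$ is fixed and $b\ge s/\delta$. With incomplete instances, unrestricted attributes and $\delta=n^{-\beta}$, $0<\beta<1$, the original procedure with a margin is optimal up to a factor $n^\varepsilon$.

Two questions remain. For incomplete instances with binary attributes, our bounds only place the order between $n\delta^2$ and $n\delta^{3/2}$. Also, the hard examples contain nodes with many children, and trees of bounded degree may allow a smaller excess.

## Appendix

### A. Correctness proof

We prove Theorem 2. Fix a class $c$, and put $\rho=2\delta$ and $t=\lceil\delta^{-1/2}\rceil$.

*Configurations.* The probability $P(\boldsymbol e|c)$ is affine in each row, so its extremes are attained at vertices of the sets (1). A *configuration* is a completion together with a choice of one cell per row, to which $s$ is added. We need the extremes of $\log P(\boldsymbol e|c)$ over the configurations.

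Let $P_0$ be given by the relative frequencies of the sure counts. Since $s\le\delta b$, a configuration multiplies the sure count of a cell by some $1+\xi$, and its row total by some $1+\bar\xi$, with $\xi,\bar\xi\in[0,\rho]$. The change $\Delta=\log(P/P_0)$ in the cell then satisfies

$$|\Delta|\le\rho,\qquad|\Delta-(\xi-\bar\xi)|\le\rho^2/2. \tag{2}$$

*Pieces.* Going up from the leaves, mark a node if its subtree has at least $t$ nodes once the subtrees of the nodes already marked are deleted. At most $n/t$ nodes are marked. Adding their pairwise lowest common ancestors gives at most $2n/t$ nodes. Let $Q$ consist of these nodes and of a new one-valued node placed above the root.

The *pieces* are the components left by deleting $Q$. Each has fewer than $t$ nodes. Each has at most one child in $Q$, called its *exit*, because the lowest common ancestor of two such children would lie in the piece.

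*Blocks.* We *freeze* the table of each attribute in $Q$, and of the top node of each piece with an exit, by replacing it with that of $P_0$. By (2), this changes $\log P(\boldsymbol e|c)$ by at most $4n\rho/t$.

Deleting the arcs that enter the frozen nodes leaves *blocks* of two types:

1. a node of $Q$ with the pieces without exit that hang from it;
2. a piece with an exit.

The unfrozen tables of a block involve only nodes of that block. Different blocks can therefore be configured independently.

*Linearization.* For the top node $v$ of a block, let the *message* $\mu_v(x)$ be the log-probability of the evidence strictly below $v$, given $v=x$. Fix the messages coming from the blocks immediately below. Let $\mu_v^0$ be the message obtained by using $P_0$ inside the block. Let $\mathbb E_x$ be the corresponding expectation, given $v=x$ and the evidence below. Then

$$\mu_v(x)=\mu^0_v(x)+\sum_J\log\mathbb E_x\exp\Big(\sum_{i\in J}\Delta_i\Big). \tag{3}$$

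Here $J$ runs over the pieces of the block, and $\Delta_i$ is the change in the realized cell of $A_i$. Frozen tables contribute nothing.

Hoeffding's lemma [8] states that $0\le\log\mathbb Ee^X-\mathbb EX\le a^2/2$ when $|X|\le a$. So replacing the term of $J$ in (3) by $\mathbb E_x\sum_{i\in J}(\xi_i-\bar\xi_i)$ costs at most $(|J|^2+|J|)\rho^2/2$.

Changing one incoming message by at most $a$ in each coordinate changes the exact outgoing message by at most $a$. The errors of the blocks therefore add up. Including the frozen tables, the total is at most

$$4n\rho/t+n(t+1)\rho^2/2\le14n\delta^{3/2}.$$

*Propagation.* We compute, from the leaves up, the set of linearized messages that each block can send. The linear correction to $\mu^0_v$ is a sum of vectors with at most $M$ coordinates. There is one vector for each row, depending on the cell chosen in it. There is also one for each unit and unfrozen table, depending on the two values of that unit in that table.

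Round these vectors, and the terms of $\mu_v^0$, to a grid. As $\delta\ge s/N$, a step $1/\mathrm{poly}(nN)$ keeps the total numerical error below $\delta^2$. All partial sums have polynomially bounded coordinates, so they take $(nN)^{O(M)}$ values.

For one unit, the attainable sums are found by dynamic programming over the block, with the value of the current node and the partial sum as state. The sets for different units and rows are then added one at a time.

In a block of type 2 we repeat this for each possible incoming message. In a block of type 1 the correction does not depend on the incoming messages. Moreover, $\mu_v^0$ is a fixed vector plus one vector for each incoming message, so these can also be added one at a time.

The extremes of the set at the root give $\log L(c)$ and $\log U(c)$ within $15n\delta^{3/2}$. Declare dominance when the estimate of $\log L(c')-\log U(c'')$ exceeds a rational threshold between $30n\delta^{3/2}$ and $34n\delta^{3/2}$. This test is sound and has excess at most $64n\delta^{3/2}$. ∎

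### B. Proofs of the lower bounds

Each proof describes a one-class sample, repeats its units $R$ times and applies Proposition 2. In the proof of Theorem 4 we take $\gamma=\min(1,\eta)$ and a polynomially bounded $R$ that is also at least $s/\delta$. Binary attributes take the values 0 and 1, and every observed value of the instance is 1. The symbol "const" denotes an efficiently computable quantity that does not depend on the completion.

#### B.1. Proof of Theorem 3

Let $r$ be the even number in $\{k+1,k+2\}$. Put $K=\lceil8r^2/\delta\rceil$, $\theta=1/K$ and $h=2^{r-1}K$. The tree is a star with root $H$, $r$ groups of $t$ leaves, and one more leaf. Thus $n=rt+2$.

For each $x,y\in\{0,1\}$ there are $h$ complete units with $H=x$ and all leaves equal to $y$. The *even* sample also has one incomplete unit for each $\sigma\in\{0,1\}^r$ of even weight $|\sigma|$. In this unit $H$ is missing, the leaves of group $g$ equal $\sigma_g$, and the last leaf is 0. The *odd* sample uses the strings of odd weight.

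Both samples are $\theta$-incomplete. Any $k$ bits are uniform over the strings of either parity. So the samples have the same tables of order $k$, and Proposition 2 returns the same estimate for both.

In a completion, let $x$ incomplete units receive $H=1$, and let $x_j$ of them have leaf $j$ equal to 1. With the same constant for the two samples,

$$\log W_D=\text{const}+\sum_j\log\Big(1+\frac{x_j}{Rh}\Big)-rt\log\Big(1+\frac{x}{2Rh}\Big).$$

Replacing each $\log(1+z)$ by $z$ changes this by at most $n\theta^2/2$. After the replacement, a unit with $H=1$ contributes $t(|\sigma|-r/2)/(Rh)$. The minimum of the linear part is hence $-(t/h)\sum_\sigma(r/2-|\sigma|)_+$.

Taking the coefficient of $z^{r/2-1}$ in $(1-z)^r/(1-z)^2$ gives

$$\Big|\sum_j(-1)^j\binom rj(r/2-j)_+\Big|=\binom{r-2}{r/2-1}\ge\frac{2^{r-2}}{r}.$$

So the two linear minima differ by at least $t\theta/(2r)\ge n\theta/(4r^2)$. The two values of $\log W_{\min}$ differ by at least

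$$\frac{n\theta}{4r^2}-n\theta^2\ge\frac{n\theta}{8r^2}\ge\frac{n\delta}{72r^4}.$$

This difference is at most $2(\eta+\gamma)$, and $\gamma$ is arbitrarily small. ∎

#### B.2. Proof of Theorem 4(a)

Let $G$ be a cubic graph with $m\ge4$ vertices. Put

$$K=\lceil10/\delta\rceil,\quad\theta=1/K,\quad d=250m,\quad\lambda=\tfrac52\theta-\theta^2,\quad h=\lceil d/\lambda\rceil.$$

*Construction.* The root $H$ has $d+1$ children. These are a leaf $V_i$ for each vertex, a node $B_f$ for each edge, and further leaves to make up the number. Each $B_f$ has one child $B'_f$. Thus $n\le252m$.

For each $x\in\{0,1\}$ there are $h$ complete units in which $H$ and all the $B'_f$ equal $x$. The children of $H$ all equal 1 in $K$ of these units, and all equal 0 in the rest.

There is one incomplete unit for each vertex $i$. In it, $H$ and the three $B_f$ with $i\in f$ are missing, $V_i=1$, and all other values are 0.

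A cell in which a child of $H$ equals 1 has sure count at least $K$ and can gain at most 2. Any other cell has sure count at least $h-K\ge mK$ and can gain at most $m$. So the sample is $\delta$-incomplete.

*Optimal completions.* We have

$$W_D=\#(H{=}1)^{-d}\prod_{Y\text{ child of }H}\#(H{=}1,Y{=}1)\ \prod_f\frac{\#(B_f{=}1,B'_f{=}1)}{\#(B_f{=}1)}.$$

The missing values of $B_f$ matter only through $\#(H{=}1,B_f{=}1)/\#(B_f{=}1)$. This ratio is least when each of them is set to $1-H$. Make this choice, and let $z_i$ be the fraction of the copies of unit $i$ with $H=0$. Then $\log W_D=\text{const}+\Phi(z)$, where

$$\Phi(z)=\sum_i\log\big(1+\theta(1-z_i)\big)-\sum_{ij\in E(G)}\log\Big(1+\theta\,\frac{z_i+z_j}2\Big)-d\log\Big(h+m-\sum_iz_i\Big).$$

Since $\theta\le1/10$ and $d/h^2\le\lambda^2/d\le\theta^2/160$,

$$\frac{\partial^2\Phi}{\partial z_i^2}\le-\frac{\theta^2}{1.21}+\frac{3\theta^2}4+\frac{\theta^2}{160}<0.$$

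So $\Phi$ is minimized at the indicator of a vertex set $I$. Writing $E(I)$ for the set of edges inside $I$, its value there is $\psi(|I|)+\zeta|E(I)|$, with

$$\psi(j)=(m-j)\log(1+\theta)-3j\log(1+\theta/2)-d\log(h+m-j),$$

$$\zeta=2\log(1+\theta/2)-\log(1+\theta)\ge\frac{\theta^2}{(2+\theta)^2}\ge0.22\,\theta^2.$$

By Taylor's formula, $\log(1+\theta)+3\log(1+\theta/2)$ lies between $\lambda+\theta^2/8$ and $\lambda+0.171\theta^2$. For $0\le j<m$,

$$\lambda\ge d\log\frac{h+m-j}{h+m-j-1}\ge\frac d{h+m}\ge\lambda-\frac{\lambda^2(m+1)}d\ge\lambda-\frac{\theta^2}{32}.$$

Together these give

$$\theta^2/8\le\psi(j)-\psi(j+1)<\zeta. \tag{4}$$

By the right inequality, removing from $I$ an endpoint of an edge in $E(I)$ decreases $\Phi$. By the left one, larger independent sets give smaller values. Hence $\min\Phi=\psi(\alpha(G))$.

*Conclusion.* Suppose that $\eta=\kappa n\delta^2$. As $\delta\le11\theta$, Proposition 2 estimates $\psi(\alpha(G))$ within $O(\kappa m\theta^2)$. By (4), this gives $\alpha(G)$ within $O(\kappa m)$. For a small enough absolute $\kappa$, (F1) implies P = NP. ∎

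#### B.3. Proof of Theorem 4(b)

Let $G$ be a cubic graph with $m$ vertices. For an integer $t\ge7$, put $K=2t^2$, $\theta=1/K$ and $h=3mK/2$. The constants in $O(\cdot)$ below are absolute.

*Construction.* The binary root $H$ has a child $B_f$, with values $0,1,2$, for each of the $3m$ ordered pairs $f=(i,j)$ of adjacent vertices. Each $B_f$ has $3t+1$ binary leaves. These are a leaf $Z_f$ and three groups of $t$ leaves, numbered $0,1,2$. The instance leaves only the $B_f$ unobserved. We have $n=1+3m(3t+2)\le10mt$.

The complete units have the counts in Table II. These have consistent margins, so they can be realized by filling in the attributes from the root down.

*Table II.* Counts of the complete units.

| | $y=0$ | $y=1$ | $y=2$ |
|---|---|---|---|
| $B_f=y$ | $mK^2$ | $mK^2$ | $mK^2$ |
| $H=1,\ B_f=y$ | $h$ | $2K$ | $K$ |
| $B_f=y,\ Z_f=1$ | $2K$ | $h$ | $2h$ |
| $B_f=y$, a given leaf of group 0 equals 1 | $2K$ | $K$ | $K$ |
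| $B_f=y$, a given leaf of group 1 equals 1 | $K$ | $2K$ | $K$ |
| $B_f=y$, a given leaf of group 2 equals 1 | $K$ | $K$ | $2K$ |

There is one incomplete unit for each vertex $i$. In it, $H$ and the six $B_f$ involving $i$ are missing. Below $B_{(i,j)}$, the leaf $Z_{(i,j)}$ and group 2 equal 1. Below $B_{(j,i)}$, group 0 equals 1. All other values are 0.

The cells $H=x$ and $(H=x,B_f=0)$ have sure count at least $mK$ and can gain at most $m$. The others have sure count at least $K$ and can gain at most 2. So the sample is $t^{-2}$-incomplete.

*Expansion.* We have

$$W_D=\#(H{=}1)^{1-3m}\prod_f\sum_yw_f(y),$$

$$w_f(y)=\#(H{=}1,B_f{=}y)\prod_{A\text{ child of }B_f}\frac{\#(B_f{=}y,A{=}1)}{\#(B_f{=}y)}.$$

On the complete units alone, $w_f(y)$ does not depend on $y$. Let $X(y)$ be the increase of $\log w_f(y)$ caused by the incomplete units.

Draw one of the $R$ completed copies of each incomplete unit uniformly at random. Let $x_i$ be the value of $H$ in the copy of unit $i$, and put $\chi=\sum_i\mathbb Ex_i\le m$. Fix $f=(i,j)$. Let $y_i$ and $y_j$ be the values of $B_f$ in the copies of units $i$ and $j$, and let $p$ and $q$ be their mass functions. Put

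$$\pi_y=\Pr(x_i=1,y_i=y)+\Pr(x_j=1,y_j=y).$$

Expanding the logarithm of each count gives

$$X=t\theta V+\theta Y+O(t^{-3}+\theta/m),$$

$$V=\Big(p_0+\frac{q_0}2,\ p_1+q_1,\ \frac{p_2}2+q_2\Big),\qquad Y=\Big(\frac{2\chi}{3m}+\frac{p_0}2,\ \frac{\pi_1}2,\ \pi_2\Big).$$

Here $V$ comes from groups 2 and 0, while $Y$ comes from $Z_f$ and from the arc $H\to B_f$. The denominators and the second-order terms contribute $O(t\theta^2)=O(t^{-3})$. The effect of units $i$ and $j$ on the counts $h$ and $2h$ is $O(\theta/m)$.

Let mean and Var refer to the uniform distribution on the three coordinates. Then

$$\log\operatorname{mean}(e^X)=\operatorname{mean}(X)+\tfrac12\operatorname{Var}(X)+O(t^{-3}).$$

Since $t^2\theta^2=\theta/2$, we have $\operatorname{Var}(X)=\frac\theta2\operatorname{Var}(V)+O(t^{-3})$. Also, $\sum_yV(y)=2-(p_2+q_0)/2$.

The terms in $\chi$ add up to $2\theta\chi/3$ over the $3m$ pairs. The factor $\#(H{=}1)^{1-3m}$ contributes $-2\theta\chi+O(\theta+m\theta^2)$. Hence, uniformly over the completions,

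$$\log W_D=\text{const}+\frac\theta6\Big(F+O(m/t+1)\Big),\qquad F=-8\chi+\sum_fF_f, \tag{5}$$

where

$$F_f=p_0+\mathbb E[x_iy_i]+\mathbb E[x_jy_j]+\tfrac32\operatorname{Var}(V)-t(p_2+q_0).$$

*Maximizing $F$.* The function $F$ is convex in the distributions of the $m$ random copies. So it is maximized by a completion in which all the copies of each unit agree. Consider such a completion.

If $y_i=2$ or $y_j=0$, then $F_f\le13/2-t<0$. Otherwise $\operatorname{Var}(V)$ is $8/9$ when $y_i=y_j$, and $2/9$ when they differ. With brackets denoting indicators, this gives

$$F_f=\tfrac13+[y_i=0]+x_iy_i+x_jy_j+[y_i=y_j].$$

For $(x_i,x_j)=(0,0),(1,0),(0,1),(1,1)$, the maximum of $F_f-\frac13$ over $y_i\in\{0,1\}$ and $y_j\in\{1,2\}$ is $1,2,3,3$, respectively. That is,

$$\max F_f=\tfrac43+x_i+2x_j-x_ix_j.$$

The choices for different pairs $f$ are independent. With $I=\{i:x_i=1\}$, the best value of $F$ is thus $4m+|I|-2|E(I)|$. Deleting one endpoint of each edge in $E(I)$ shows that $|I|-|E(I)|\le\alpha(G)$. Therefore

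$$\max F=4m+\alpha(G).$$

*Conclusion.* Let $t_0\ge7$ be a constant. Take the least $t$ with $t\ge t_0\delta^{-1/2}$, where $\delta$ may depend on $t$ through $n$. Since $\delta^{-1/2}$ is either constant or at most $\sqrt{10mt}$, this $t$ exists and is $O(m)$. By minimality, $t\le2t_0\delta^{-1/2}$. The sample is then $\delta$-incomplete, and

$$n\delta^{3/2}\le10mt\,(2t_0/t)^3=160\,t_0^3\,m\theta.$$

If $\eta=\kappa n\delta^{3/2}$, Proposition 2 and (5) give $\alpha(G)$ within $O(m/t_0+1+\kappa t_0^3m)$. Choose $t_0$ large and then $\kappa$ small. The error is below $\gamma_0m$ for all large $m$, and (F1) implies P = NP. ∎

#### B.4. Proof of Theorem 4(c)

Let $G$ have $m$ vertices and $q\ge1$ edges. The integers $K$ and $g$ are chosen below, and $\ell=16qK$.

*Construction.* The binary root $O$ has $g$ children, called *hubs*. The values of a hub are the $2q$ ordered pairs of adjacent vertices. Each hub has binary children $X_1,\dots,X_m$, and each of these has $\ell$ binary leaves. The instance assigns only $O$ and the leaves.

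For a pair $h$, let $\sigma_i(h)$ be $1$ if $i$ is its first vertex, $-1$ if $i$ is its second, and $0$ otherwise. There are $K$ complete units for each choice of $o,y\in\{0,1\}$, of a pair $h$, and of $w\in\{1,2,3,4\}$. In these units $O=o$, all hubs equal $h$, all leaves equal $y$, and $X_i=1$ exactly when $w\le2+\sigma_i(h)$. Each $X_i$ takes each of its values in $\ell$ complete units.

There is one incomplete unit. In it all the $X_i$ are missing, $O$ and the leaves are 0, and the hubs take arbitrary observed values. The sample is $(1/K)$-incomplete.

*Optimal completions.* Each hub is uniform given $O=1$. Replace $P_D(X_i=1|h)$ by $\frac12+\frac14\sigma_i(h)$, its value on the complete units. This changes $\log W_D$ by at most $gm/K$.

Consider one node $X_i$, and let a fraction $r$ of the incomplete copies receive $X_i=1$. The likelihoods of its leaves, given $X_i=1$ and $X_i=0$, are

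$$2^{-\ell}\Big(1+\frac r\ell\Big)^{-\ell}\quad\text{and}\quad2^{-\ell}\Big(1+\frac{1-r}\ell\Big)^{-\ell}.$$

Both are convex in $r$, so the maximum is attained with every $r\in\{0,1\}$. The two likelihoods are then $a(1+\tau y_i)$ and $a(1-\tau y_i)$. Here $y_i=\pm1$ is free, while $a$ and $\tau$ depend only on $\ell$. As $(1+1/\ell)^\ell\ge2$, we have $1/3\le\tau<1$.

The factor contributed by one hub is

$$\frac{a^m}{2q}\sum_h\prod_i\Big(1+\frac{\tau y_i\sigma_i(h)}2\Big)=a^m\,\Gamma(j),\qquad\Gamma(j)=1+\frac{\tau^2(2j-q)}{4q},$$

where $j$ is the number of edges cut by the signs $y_i$. If $j^*$ is the size of a maximum cut, it follows that

$$|\log W_{\max}-\text{const}-g\log\Gamma(j^*)|\le gm/K. \tag{6}$$

Consecutive values of $g\log\Gamma$ differ by at least $2g/(45q)$.

*Conclusion.* We may assume $\varepsilon\le1-\beta$. Write $\beta=u/v$ with positive integers $u<v$, and put

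$$z=(10^4mq^2)^{\lceil1/\varepsilon\rceil},\qquad K=z^u,\qquad g=\Big\lfloor\frac{z^{v-u}}{20mq}\Big\rfloor.$$

These numbers are polynomial in the size of $G$. We have $n\le20gmqK\le z^v$. So $1/K\le n^{-\beta}$, and the sample is $\delta$-incomplete. Moreover,

$$\eta=n^{1-\beta-\varepsilon}\le z^{v-u-v\varepsilon}\le\frac g{250q},\qquad\frac{gm}K\le\frac g{100q}.$$

Proposition 2 and (6) estimate $g\log\Gamma(j^*)$ with error at most $2\eta+gm/K<g/(45q)$. This determines $j^*$, and (F2) implies P = NP. ∎
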